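# Self-Correcting Radial Basis Function Surrogates in Annealing Random Search for Lipschitz Continuous Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a random search algorithm that interpolates all past evaluations and draws its next point from the Boltzmann distribution of the interpolant. The feasible region is a box in dimension $d\ge2$, the temperatures $t_k$ are nonincreasing, and the surrogate is a kernel interpolant of smoothness at most $3/2$, such as the cubic radial basis function. Cubic interpolants of Lipschitz data can be arbitrarily large, so the stability assumed in earlier analysis is unavailable. We show that neither stability nor forced exploration is needed. The best sampled value converges to the global maximum with probability one for every Lipschitz objective if and only if $\sum_k e^{-\Delta/t_k}=\infty$ for every $\Delta>0$. If $t_k\to0$ and $t_k\ln k\to\infty$, the sampling distributions also concentrate on near-optimal solutions, outside a set of iterations of density zero.**

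## I. INTRODUCTION

Consider the problem

$$H^*=\max_{x\in\mathscr X}H(x),\tag{1}$$

where $\mathscr X$ is a box in $\mathbb R^d$, $d\ge2$, and $H$ is a Lipschitz continuous function that is accessible only through exact evaluations.

When evaluations are expensive, it is common to guide the search with a surrogate that interpolates the data. Simply maximizing the interpolant can stall [12], and convergence proofs therefore rely on additional structure. Radial basis function (RBF) methods force the samples to spread by means of target values [8], distance constraints [14], or candidate distributions that keep every ball within reach [15]. Convergence results for expected improvement assume that the objective belongs to the native space of the kernel or is drawn from the prior [2], [18], and that method can fail for very smooth kernels [21]. Lipschitz functions generally lie outside the native space. Interpolation error bounds for such functions depend on the mesh ratio of the design [13]; see also [7], [10]. A search algorithm clusters its samples, so it does not control this ratio.

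The closest work is the enhanced annealing random search (EARS) of Zhang and Hu [22], which adds a surrogate to the annealing methods of [11], [16]. Its convergence proof rests on two hypotheses. A fixed fraction of the samples is uniform, and the surrogates have uniformly bounded Lipschitz constants. The samples guided by the surrogate play no part in that proof. Moreover, the second hypothesis fails for the standard cubic RBF interpolant (Proposition 1). This leaves open whether an ordinary RBF surrogate can be trusted to direct a global search.

In this paper, we show that it can, provided that the samples are drawn from its Boltzmann distribution. We treat kernels of smoothness $0<\nu\le3/2$, including the linear, thin plate and cubic RBFs and the Matérn kernels in this range. For nonincreasing temperatures, we prove the following.

- Without any uniform sampling, the algorithm solves (1) for every Lipschitz $H$ if and only if $\sum_ke^{-\Delta/t_k}=\infty$ for all $\Delta>0$. This is an analogue of Hajek's criterion for simulated annealing [9].
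- If $t_k\to0$ and $t_k\ln k\to\infty$, the Boltzmann distributions concentrate on near-optimal solutions at all but a polynomially small fraction of the iterations. With a uniform sampling component, $t_k\to0$ and $\liminf t_k\ln k>0$ suffice.
- At a fixed temperature, the Boltzmann distribution of the surrogate approaches that of $H$ in total variation, again with a polynomially small fraction of exceptions.

To our knowledge, these are the first guarantees for an RBF-driven search on arbitrary Lipschitz objectives that use no exploration mechanism other than the temperature and no stability hypothesis. They concern direct sampling from the Boltzmann distribution. We do not prove convergence of the exponential family sampler of [22].

Section II explains the difficulty, and Section III states the algorithm. Section IV proves convergence, Section V shows that the cooling condition is necessary, and Section VI concludes.

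## II. BACKGROUND AND MOTIVATION

After rescaling, $\mathscr X=[0,1]^d$. Distances are measured in the maximum norm, $|A|$ is the volume of $A$, and $\#A$ is its cardinality. The ideal annealing method [16] samples from the density proportional to $e^{H/t_k}$. EARS replaces $H$ in this density by an interpolant. We consider the following interpolants.

*Definition 2.1:* Let $\nu>0$ and $s=\nu+d/2$. Let $\mathcal H$ be the Sobolev space $H^s(\mathscr X)$, equipped with an equivalent Hilbert norm $\|\cdot\|$. The *surrogate of smoothness* $\nu$ on a finite set $\Lambda$ is the element of $\mathcal H$ of least norm that agrees with $H$ on $\Lambda$.

Kriging with a fixed Matérn kernel of smoothness $\nu$ has this form [19, Ch. 10]. So does interpolation by the Euclidean RBFs $r$, $r^2\ln r$ and $r^3$ with the usual polynomial terms, of degrees $0$, $1$ and $1$. For these, $\nu=1/2$, $1$ and $3/2$. Indeed, they minimize a Hilbert seminorm over a space whose restriction to $\mathscr X$ is $H^s(\mathscr X)$ [5]. Suppose that $\Lambda$ contains a fixed initial design $\Lambda_0$ that does not lie in a hyperplane. Adding $\sum_{y\in\Lambda_0}f(y)^2$ to the squared seminorm then gives an equivalent norm with the same minimizer. (The experiments in [22] use $r^3$ without the polynomial term.)

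By the Sobolev embedding theorem, $\mathcal H$ embeds in the Hölder space $C^{\nu/2}$ if $\nu\le1$, and in $C^{1,\nu-1}$ if $1<\nu<2$. These embeddings do not bound the surrogate in terms of the data, as the next result shows.

*Proposition 1:* Let $d\ge2$, $1<\nu\le3/2$, and let $\Lambda_0$ be finite. There are a Lipschitz function $H$ and a ball $B\subset\mathscr X$ with the following property. For every $m$, one can add three points to $\Lambda_0$ so that the surrogate is below $-m$ throughout $B$.

*Proof:* Move the origin to an interior point outside $\Lambda_0$. Let $\chi$ be smooth, equal to one near the origin and zero on $\Lambda_0$. Put $H(x)=-\chi(x)|x^{(1)}|$, where $x^{(i)}$ is the $i$th coordinate. Add the points $\pm re_1$ and $\rho e_2$, where $\rho=ar^\nu$, the constant $a$ is large, and $r\to0$.

The function $\chi(x)(-r+rx^{(2)}/\rho)$ interpolates the data, so the surrogate satisfies $\|S\|\le Cr/\rho$. Its first-order Taylor remainder at the three points is therefore $O(r/a)$. The interpolation conditions give

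$$S(0)=-r+O(r/a),\qquad \partial_1S(0)=O(1),\qquad \rho\,\partial_2S(0)\ge r/2 .$$

The remaining derivatives can be handled by symmetry or by the choice of $B$. For $i\ge3$ we have $|\partial_iS(0)|\le Cr/\rho$. Let $B$ have center $-he_2$ and radius $c'h$, with $c'$ and then $h$ small and fixed. On $B$,

$$S\le O(1)-(r/\rho)\,(h/4-Cc'h-Ch^\nu)\le O(1)-rh/(8\rho).$$

Finally, $r/\rho\to\infty$. ■

The surrogate depends continuously on the nodes, so such designs arise with positive probability under any positive sampling density. Hence no constant bounds the Lipschitz constants of the cubic surrogates with probability one.

Proposition 1 also identifies the danger. A spurious peak attracts samples, but a spurious valley repels them and might hide the optimum forever. We show that a valley has an edge on which the error is noticeable and the sampling probability is not yet small. Each sample on that edge increases the norm of the surrogate. The main task is to prove that the norm cannot grow fast enough to sustain the valley, although the design is chosen by the surrogate itself.

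## III. ALGORITHM DESCRIPTION

The inputs are an initial design $\Lambda_0$, temperatures $\{t_k\}$, and a weight $\lambda\in[0,1)$ for uniform sampling. The main case is $\lambda=0$. To compare with [22], we also include a statistic $\Gamma$ and step sizes $\{\alpha_k\}$.

0: Evaluate $H$ on $\Lambda_0$, choose $\eta_1$, and set $k=1$.

1: Compute the surrogate $S_{k-1}$ on $\Lambda_{k-1}$, and put

$$\hat g_k(x)=\frac{e^{S_{k-1}(x)/t_k}}{\int_{\mathscr X}e^{S_{k-1}(y)/t_k}dy}.\tag{2}$$

2: Draw $x_k$ from the density $p_k=(1-\lambda)\hat g_k+\lambda$. Evaluate $H(x_k)$ and set $\Lambda_k=\Lambda_{k-1}\cup\{x_k\}$.

3: Set $\eta_{k+1}=\eta_k+\alpha_k(E_{\hat g_k}[\Gamma(X)]-\eta_k)$, increase $k$ by one, and return to Step 1.

Each iteration uses one evaluation of $H$. As in [22], computations that involve only the surrogate are taken to be exact. The recursion in Step 3 is that of EARS, but here $\eta_k$ is only an output and does not affect the sampling. The algorithm uses no predictive variance, distance constraint or truncation, and it does not need the Lipschitz constant.

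## IV. GLOBAL CONVERGENCE

We write $p_k(A)=\int_Ap_k$ and abbreviate "with probability one" to w.p.1. The following assumptions are in force from now on.

A1: $d\ge2$, and $H$ is Lipschitz with constant $L$. Its oscillation is $D=H^*-\min H$.

A2: The surrogates have smoothness $0<\nu\le3/2$. The set $\Lambda_0$ is fixed and finite and has at least two points.

A3: The sequence $\{t_k\}$ is positive and nonincreasing.

Define

$$\sigma=d+2\nu,\qquad b=2\nu-2,\qquad \omega=\frac2\sigma-\frac{\sigma-2}{d(\sigma-1)} .$$

Since $\sigma(\sigma-2)<(\sigma-1)^2\le2d(\sigma-1)$, we have $0<\omega<1$. For the cubic RBF, $\omega=(d^2-3)/(d(d+2)(d+3))$. We will use the identity

$$\Big(1+\frac bd\Big)\beta=1-\omega,\qquad\text{where }\ \beta=\frac d\sigma+\frac1{\sigma-1}<2.\tag{3}$$

Let $u_k=H-S_{k-1}$ be the prediction error and $J_k=\|S_k\|^2$ the *energy*. Let $q_k(x)=\operatorname{dist}(x,\Lambda_{k-1})$ and $\ell_k=q_k(x_k)$. For a fixed $\delta>0$, put

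$$A_k=\{|u_k|\le\delta\},\qquad T_k=\{\delta/2\le|u_k|\le2\delta\}.$$

We call iteration $k$ a *miss* if $|u_k(x_k)|\ge\delta/2$. The symbol $\lesssim$ hides constants that may depend on $H$, $\mathcal H$, $\Lambda_0$, $\lambda$ and fixed parameters such as $\delta$. They never depend on the iteration, the horizon, the cube under consideration or the sample path.

We use three standard facts.

First, $S_k-S_{k-1}$ is orthogonal to $S_{k-1}$, and

$$J_k-J_{k-1}=u_k(x_k)^2/\psi_k^2 .\tag{4}$$

Here $\psi_k=\sup\{f(x_k):\|f\|\le1,\ f=0\text{ on }\Lambda_{k-1}\}$. Equivalently, $\psi_k$ is the distance from the representer of evaluation at $x_k$ to the span of the earlier representers. If $\nu>1$, the embedding gives $\psi_k\lesssim\ell_k$.

Second, let $B\subseteq\mathscr X$ be a cube of side $r$ or a union of two such cubes sharing a face. The $L^2(B)$ projection $\Pi$ onto polynomials of degree less than $s$ satisfies [6]

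$$\sup_B|f-\Pi f|\lesssim r^\nu|f|_{H^s(B)}.\tag{5}$$

Over a family of such sets with bounded overlap, the squared seminorms sum to $\lesssim\|f\|^2$.

Third, suppose that a polynomial of degree less than $s$ is bounded by one on a fixed fraction of $B$. By the Remez and Markov inequalities [1], its gradient is $\lesssim1/r$ on $B$.

The first lemma bounds the energy in terms of the spacing of the samples. Its proof is a Whitney-type construction [17].

*Lemma 1:* For every $k$,

$$J_k\lesssim1+\sum_{j\ge0}2^{jb}\min\big\{2^{jd},\ \#\{i\le k:\ell_i\le2^{-j}\}\big\}.\tag{6}$$

In particular, $J_k\lesssim1+\sum_{i\le k}\ell_i^{-b}$ if $\nu>1$.

*Proof:* Extend $H$ to an $L$-Lipschitz function on $\mathbb R^d$. Let $H_j$ be its mollification at scale $2^{-j}$, and put $V_j=H_{j+1}-H_j$. For each $m\ge0$, the derivatives of $V_j$ of order $m$ are $\lesssim2^{j(m-1)}$.

Let $Y_j$ consist of the points of $\Lambda_k$ that have another point of $\Lambda_k$ within distance $2^{-j}$. Let $n_j$ be the number of dyadic cubes of side $2^{-j}$ that meet $Y_j$. Choose a smooth cutoff $0\le\chi_j\le1$ at scale $2^{-j}$ that equals one on these cubes and is supported in their triples. Put $v=H_0+\sum_j\chi_jV_j$, which is a finite sum.

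If $y\in Y_j\setminus Y_{j+1}$, then

$$|H(y)-v(y)|=\Big|\sum_{i>j}(1-\chi_i(y))V_i(y)\Big|\lesssim2^{-j}.$$

Remove this discrepancy with a smooth bump of radius $2^{-j-2}$ centered at $y$. These bumps have disjoint supports, and there are $\lesssim n_j$ of them at level $j$. Let $v_j$ be the sum of $\chi_jV_j$ and the bumps of level $j$. Then $H_0+\sum_jv_j$ interpolates $H$ on $\Lambda_k$.

With $a_j^2=n_j2^{jb}$, we have $\|v_j\|_{H^m(\mathbb R^d)}\lesssim a_j2^{j(m-s)}$ for each $m\ge0$. For $j\le l$, it follows that

$$|\langle v_j,v_l\rangle_{H^s}|\le\|v_j\|_{H^{2s}}\|v_l\|_{L^2}\lesssim a_ja_l2^{-s(l-j)}.$$

Summing gives $J_k\lesssim1+\sum_jn_j2^{jb}$, and $n_j\lesssim\min\{2^{jd},\#Y_j\}$.

It remains to count $Y_j$. List $\Lambda_0$ first and then the samples in order. Call a point *close* if some earlier point is within $2^{-j}$ of it. A point of $Y_j$ that is not close lies within $2^{-j}$ of a close point. Points that are not close are $2^{-j}$-separated. Hence $\#Y_j$ is at most a constant times the number of close points. Points of $\Lambda_0$ are close for only boundedly many $j$, and (6) follows. ■

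The next lemma shows that misses consume energy. The volume comparison in its proof is of the kind used to analyze greedy algorithms [4], [20].

*Lemma 2:* Let $Q$ be a dyadic cube of side $R$, and let $I$ be a set of misses with $x_k\in Q$ for all $k\in I$. If $\sum_{k\in I}(J_k-J_{k-1})\le\Theta$, then

$$\#I\lesssim\big(1+(\Theta R^{2\nu})^{d/\sigma}\big)\ln\frac{2+\Theta}{R}.$$

*Proof:* Consider a cube of side $r$. By (5), the representers of its points lie within $C_1r^\nu$ of a subspace of dimension $m_0=m_0(d,\nu)$. Their norms are at most a constant $C_2\ge C_1$.

Suppose that $n>m_0$ samples in this cube have $\psi_k>4C_1r^\nu$. The exterior product of their representers has norm at least $(4C_1r^\nu)^n$. Split each representer into its projection on the subspace and a remainder, and expand the product. Terms with more than $m_0$ projections vanish, so the norm is at most $2^nC_2^{m_0}(C_1r^\nu)^{n-m_0}$. Thus $2^n\le(C_2/(C_1r^\nu))^{m_0}$, and $n\lesssim\ln(2/r)$.

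Now partition $Q$ into dyadic cubes of side $r$. By (4), each miss with $\psi_k\le4C_1r^\nu$ increases the energy by $\gtrsim r^{-2\nu}$. Therefore

$$\#I\lesssim(R/r)^d\ln(2/r)+\Theta r^{2\nu}.$$

Take $r$ comparable to $R\,(1+\Theta R^{2\nu})^{-1/\sigma}$. ■

We next show that the region of accurate prediction cannot end abruptly. The result is a higher-order counterpart of De Giorgi's isoperimetric lemma [3]. For $U\ge1$, write

$$G(R)=(1+UR^{2\nu})^{1/(\sigma-1)}.$$

*Lemma 3:* Fix $\gamma>0$ and suppose that $J_{k-1}\le U$. If a dyadic cube $Q$ of side $R$ satisfies $|A_k\cap Q|\ge\gamma|Q|$ and $|Q\setminus A_k|\ge\gamma|Q|$, then

$$|T_k\cap Q|\gtrsim|Q|/G(R).$$

*Proof:* Divide $Q$ into $n^d$ cells of side $r=R/n$, where $n=\lceil C_3G(R)\rceil$ and $C_3$ is a large constant. Call a cell *heavy* if $A_k$ occupies at least a fraction $\gamma/2$ of it, and *incomplete* if it is not contained in $A_k$. There are at least $\gamma n^d/2$ heavy cells and at least $\gamma n^d$ incomplete cells. A *block* is a union of two cells sharing a face. It is *critical* if it contains a heavy cell and an incomplete cell, which may coincide.

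Join each heavy cell to each other incomplete cell by the path that changes the coordinates one after another. Every such path traverses a critical block. To see this, take its first incomplete cell. Either this is the starting cell, or its predecessor lies in $A_k$ and is heavy. For large $C_3$ there are at least $\gamma^2n^{2d}/4$ paths, and at most $n^{d+1}$ of them traverse any one block. Hence there are at least $\gamma^2n^{d-1}/4$ critical blocks.

For large $C_3$, the function $H$ varies by at most $\delta/16$ on each block. By (5), $S_{k-1}$ is within $\delta/16$ of a polynomial on every block, apart from a number of exceptions that is

$$\lesssim Ur^{2\nu}=UR^{2\nu}n^{-2\nu}\le C_3^{1-\sigma}n^{d-1}.$$

Thus, for large $C_3$, at least half of the critical blocks carry a polynomial $\phi$ of degree less than $s$ with $|u_k-\phi|\le\delta/8$.

On such a block, $|\phi|\le9\delta/8$ on a fixed fraction of the volume, so $|\nabla\phi|\lesssim1/r$. By continuity, the block contains a point where $|u_k|=\delta$. All points of the block within a small multiple of $r$ from that point belong to $T_k$. The blocks have bounded overlap, so $|T_k\cap Q|\gtrsim n^{d-1}r^d=|Q|/n$. ■

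We combine Lemma 3 with a Calderón–Zygmund decomposition [17]. Put $\gamma_0=2^{-d-1}$. Suppose that $A_k$ occupies at most a fraction $\gamma_0$ of a dyadic cube. Its *stopping cubes* are the maximal dyadic subcubes in which the fraction exceeds $\gamma_0$. They are disjoint and cover the part of $A_k$ in the cube, up to a null set. By maximality, the fraction in each of them is at most $1/2$, so Lemma 3 applies to them.

Whenever Lemma 3 applies to $Q$, and the values of $p_k$ on $(A_k\cup T_k)\cap Q$ are within a factor $M$ of one another, we obtain

$$\sup_{A_k\cap Q}p_k\lesssim M\,G(R)\,\frac{p_k(T_k\cap Q)}{|Q|}.\tag{7}$$

Such a factor is provided by (2). For $k\le K$ and $x,y\in A_k\cup T_k$,

$$p_k(x)\le p_k(y)\exp\Big(\frac{|H(x)-H(y)|+4\delta}{t_K}\Big).\tag{8}$$

The following proposition is the central estimate. Up to a factor $K^\zeta$, the energy obeys the bound that Lemma 1 would give for a regular grid, even though the algorithm is free to cluster its samples.

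*Proposition 2:* There is $\zeta_0\in(0,1]$, depending only on $d$ and $\nu$, with the following property. Fix $0<\zeta\le\zeta_0$, $\delta>0$, and a dyadic length $R_0\le1$. For all $K$ such that $(LR_0+4\delta)/t_K\le(\zeta/2)\ln K$,

$$P\big(J_K>K^{1+b/d+\zeta}\big)\lesssim K^{-\zeta/2}.$$

*Proof:* Put $U=K^{1+b/d+\zeta}$ and $M=K^{\zeta/2}$. We may assume that $K$ is large, so that $J_0\le U$. Let $\tau$ be the first $k$ with $J_k>U$, or $K$ if that is smaller. Since $J_k$ is nondecreasing, it suffices to bound $P(J_\tau>U)$. The event $\{k\le\tau\}$ is determined before $x_k$ is drawn, and $J_{k-1}\le U$ on it.

By (8), the values of $p_k$ at points of $A_k\cup T_k$ within distance $R_0$ of each other differ by at most the factor $M$. By Lemma 2, the number $W$ of misses with $k\le\tau$ satisfies

$$W\lesssim U^{d/\sigma}\ln K.\tag{9}$$

Here and below, iteration $\tau$ is counted separately and adds at most one.

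*The case $\nu\le1$.* The function $u_k$ vanishes on $\Lambda_{k-1}$. By the Hölder embedding, for $k\le\tau$ the set $A_k$ contains all points within distance $r_0=c_0U^{-1/\nu}\le R_0$ of $\Lambda_{k-1}$, where $c_0$ is a small constant. It follows that $p_k(x)\lesssim Mr_0^{-d}$ whenever $q_k(x)\le r_0/2$. The probability that $\ell_k\le r_0K^{-2}$ for some $k\le\tau$ is therefore $\lesssim MK^{2-2d}\le K^{-1}$.

Outside this event, the sum in (6) for $J_\tau$ has $O(\ln K)$ nonzero terms. Each is at most $K^{1+b/d}$, since $-d<b\le0$. Thus $J_\tau\le U$ for large $K$.

*The case $\nu>1$.* Now $0<b\le1$ and $U\ge K$. We proceed in four steps.

*Step 1: Reduction to accurate predictions.* If $x_k\notin A_k$, then (4) gives $J_k-J_{k-1}\gtrsim\ell_k^{-2}$. Since $b<2$, the term $\ell_k^{-b}$ is at most a constant plus an arbitrarily small multiple of $\ell_k^{-2}$. In Lemma 1, these terms can therefore be absorbed into the left side, which gives

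$$J_\tau\lesssim K+\sum_{k\le\tau}\ell_k^{-b}\mathbf 1\{x_k\in A_k\}.$$

By Markov's inequality, it is enough to show that

$$E\sum_{k\le\tau}\int_{A_k}q_k^{-b}p_k\lesssim K^{-\zeta/2}U.\tag{10}$$

*Step 2: Charging accurate predictions to misses.* We use the following elementary bound. If the concentric triple $3Q$ of a cube of side $R$ contains $n\ge1$ points of $\Lambda_{k-1}$, then

$$\frac1{|Q|}\int_Qq_k^{-b}\lesssim R^{-b}n^{b/d}.\tag{11}$$

This holds because $b<d$ and $|\{x\in Q:q_k(x)\le r\}|\le n(2r)^d$ for $r<R$.

Partition $\mathscr X$ into dyadic cubes of side $R_0$. On a cube in which $A_k$ occupies more than the fraction $\gamma_0$, we have $p_k\lesssim M$ on $A_k$. By (11) applied to $\mathscr X$, these cubes contribute $\lesssim MK^{1+b/d}=K^{-\zeta/2}U$ to (10).

Decompose the other cubes into stopping cubes. If $x_k\in T_k\cap Q$ for a stopping cube $Q$ of iteration $k$, of side $R$, put

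$$Z_k=\frac{G(R)}{|Q|}\int_Qq_k^{-b}.$$

Otherwise put $Z_k=0$. By (7), the stopping cubes contribute $\lesssim M\,E\sum_{k\le\tau}Z_k$ to (10). We will show that, on every sample path,

$$\sum_{k\le\tau}Z_k\lesssim U^{1-\zeta_0}\tag{12}$$

for some $\zeta_0=\zeta_0(d,\nu)>0$. This implies (10), since $MU^{-\zeta_0}\le K^{-\zeta/2}$.

Only misses contribute to (12). For $k\le\tau$, the Lipschitz constant of $u_k$ is $\lesssim U^{1/2}$, so a miss has $\ell_k\gtrsim U^{-1/2}$. Using this for $k=\tau$ and (4) for $k<\tau$, we get

$$\sum_{\text{misses }k\le\tau}\ell_k^{-2}\lesssim U.\tag{13}$$

*Step 3: Stopping cubes far from the data.* Suppose that $3Q$ contains no point of $\Lambda_{k-1}$. Then $q_k\ge\ell_k/2$ on $Q$, so $Z_k\lesssim G(1)\ell_k^{-b}$. By Hölder's inequality, (9) and (13), the total of these terms is

$$\lesssim U^{1/(\sigma-1)}W^{1-b/2}U^{b/2}\lesssim U^{\beta_1}\ln K,\qquad \beta_1=1+\frac1{\sigma-1}-\frac{2\nu(2-\nu)}{\sigma}.$$

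Since $2\nu(2-\nu)\ge3/2$ and $\sigma>3$, we have $\beta_1<1$.

*Step 4: Stopping cubes near the data.* For the remaining terms, $\ell_k\le2R$. Hence $R\gtrsim U^{-1/2}$, and only $O(\ln K)$ side lengths occur. Fix one of them, $R$.

For a dyadic cube $Q$ of side $R$, let $w_Q$ be the number of remaining terms whose stopping cube is $Q$, and let $n_Q=\#(\Lambda_\tau\cap3Q)$. Let $\Theta_Q$ be the total energy increase at iterations $k<\tau$ with $x_k\in Q$. Let $m$ be the number of cubes with $w_Q\ge1$. By (9) and (13),

$$\sum_Qn_Q\lesssim K,\qquad\sum_Q\Theta_Q\le U,\qquad m\lesssim\min\{W,UR^2\}.$$

Put $a=1-b/d$. By (11) and Hölder's inequality, the terms at this scale have total

$$\lesssim G(R)R^{-b}\sum_Qw_Qn_Q^{b/d}\lesssim G(R)R^{-b}K^{b/d}\Big(\sum_Qw_Q^{1/a}\Big)^a.$$

Lemma 2 gives $w_Q\lesssim\big(\mathbf 1\{w_Q\ge1\}+(\Theta_QR^{2\nu})^{d/\sigma}\big)\ln K$. The exponent $d/(a\sigma)$ is at most one, because $\nu b\le d$. Jensen's inequality over the $R^{-d}$ cubes therefore yields

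$$\Big(\sum_Q(\Theta_QR^{2\nu})^{d/(a\sigma)}\Big)^a\le R^{-da}(UR^\sigma)^{d/\sigma}=R^bU^{d/\sigma}.$$

Consequently, the total at scale $R$ is

$$\lesssim K^{b/d}(\ln K)\,G(R)\big(R^{-b}m^a+U^{d/\sigma}\big).\tag{14}$$

We always have $G(R)U^{d/\sigma}\lesssim U^\beta$. For the other term, let $\rho=U^{-1/\sigma}$, so that $W\lesssim\rho^{-d}\ln K$.

- If $R\ge\rho$, then $R^{-b}m^a\lesssim\rho^{-d}\ln K$, and so $G(R)R^{-b}m^a\lesssim U^\beta\ln K$.
- If $R<\rho$, then $G(R)\lesssim\rho^{-d/(\sigma-1)}$. Since $a\ge b/2$,
$$R^{-b}m^a\lesssim W^{a-b/2}U^{b/2}\lesssim\rho^{-d-b^2/2}\ln K.$$
Hence $G(R)R^{-b}m^a\lesssim U^{\beta_2}\ln K$, where $\sigma\beta_2=d+b^2/2+d/(\sigma-1)$.

By (3), $\beta<d/(d+b)$. Also $b^2/2\le d/(d+b)=d/(\sigma-2)$, so $\sigma\beta_2<d+2d/(\sigma-2)$, which says that $\beta_2<d/(d+b)$. Finally, $K^{b/d}\le U^{b/(d+b)}$. Thus (14), summed over all scales, is bounded by a power of $U$ strictly less than one, times $\ln^3K$. The power depends only on $d$ and $\nu$. Together with Step 3, this proves (12). ■

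For $\delta,\gamma>0$, call iteration $k$ *reliable* if

$$|\mathscr X\setminus A_k|\le\gamma\quad\text{and}\quad\pi_k:=p_k\big(\{|u_k|\ge\delta/2\}\big)\le\gamma .$$

The first condition excludes large spurious valleys, and the second excludes attractive spurious peaks. For $c\in(0,\infty]$, define

$$\omega_c=\omega-D/c\ \text{ if }\lambda=0,\qquad\omega_c=\omega\ \text{ if }\lambda>0 .$$

*Proposition 3:* Fix $\delta,\gamma,\varepsilon>0$ and a finite $c>0$. Let $N_K$ be the number of unreliable iterations up to $K$. There is $\zeta>0$ such that, for all $K$ with $t_K\ln K\ge c$,

$$P\big(N_K>K^{1-\omega_c+\varepsilon}\big)\lesssim K^{-\zeta/2}.$$

*Proof:* Take $\zeta=\min\{\zeta_0,\varepsilon/4\}$. Decreasing $\delta$ can only increase $N_K$, so we may choose $\delta$ and $R_0$ with $(LR_0+4\delta)/c\le\zeta/2$. Define $U$ and $\tau$ as in Proposition 2. Then $P(\tau<K)\lesssim K^{-\zeta/2}$, and by (9),

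$$E\sum_{k\le\tau}\pi_k=EW\lesssim U^{d/\sigma}\ln K.\tag{15}$$

We bound $\pi_k$ from below at an unreliable iteration $k\le\tau$. If $\lambda>0$, then $\pi_k\ge\lambda\gamma$. Let $\lambda=0$. Either $\pi_k>\gamma$, or $|\mathscr X\setminus A_k|>\gamma$. Consider the second case. By (8), the values of $p_k$ on all of $A_k\cup T_k$ are within the factor $M'=K^{D/c+\zeta/2}$ of one another.

If $|A_k|>\gamma_0$, apply (7) to $\mathscr X$. Otherwise, apply it to each stopping cube of $\mathscr X$ and sum. Either way, $p_k(A_k)\lesssim M'G(1)p_k(T_k)$. Both $p_k(T_k)$ and $p_k(\mathscr X\setminus A_k)$ are at most $\pi_k$, so $1\lesssim M'G(1)\pi_k$.

It follows from (15) that $EN_\tau\lesssim M'U^\beta\ln K$ if $\lambda=0$, and that $EN_\tau\lesssim U^\beta\ln K$ if $\lambda>0$. By (3), in both cases $EN_\tau\lesssim K^{1-\omega_c+3\zeta}$. Markov's inequality completes the proof. ■

We can now prove that the algorithm explores the whole region without uniform sampling.

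*Theorem 1:* Let A1–A3 hold and let $\lambda=0$. If $\limsup_kt_k\ln k>D/\omega$, then w.p.1 the samples are dense in $\mathscr X$ and $\max_{i\le k}H(x_i)\to H^*$.

*Proof:* Choose $c$ with $D/\omega<c<\limsup_kt_k\ln k$, and $\delta$ with $\theta:=(D+4\delta)/c<1$. Fix a dyadic cube $B$ and put $\gamma=|B|/2$.

Let $K\to\infty$ through values with $t_K\ln K\ge c$. Since $\omega_c>0$, Proposition 3 shows that at least $K/2$ of the first $K$ iterations are reliable, with probability tending to one.

At a reliable iteration, $p_k(A_k)\ge1/2$, so (8) gives $p_k\ge K^{-\theta}/2$ on $A_k$. Also $|A_k\cap B|\ge|B|/2$. Hence, with probability tending to one,

$$\sum_{k\le K}p_k(B)\ge|B|K^{1-\theta}/8 .$$

Thus $\sum_kp_k(B)=\infty$ w.p.1. By the conditional Borel–Cantelli lemma, $B$ is sampled w.p.1. There are countably many dyadic cubes, and $H$ is continuous. ■

The second theorem shows that the search also concentrates. It includes the conclusion of [22] for the algorithm of Section III.

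*Theorem 2:* Let A1–A3 hold. Suppose that $c=\liminf_kt_k\ln k>0$ and $\omega_c>0$.

(a) If $t_k\to0$, then for every $\varepsilon>0$, w.p.1,

$$\#\big\{k\le K:\hat g_k(\{H<H^*-\varepsilon\})>\varepsilon\big\}=O(K^{1-\omega_c+\varepsilon}).\tag{16}$$

(b) Suppose that $t_k\to0$, the maximizer $x^*$ is unique, $\Gamma$ is continuous, and $\alpha_k=k^{-\kappa}$ with $1-\omega_c<\kappa\le1$. Then $\eta_k\to\Gamma(x^*)$ w.p.1.

(c) Suppose that $t_k=t$ is constant, and let $g$ be the density proportional to $e^{H/t}$. Then for every $\varepsilon>0$, w.p.1,

$$\#\{k\le K:\|\hat g_k-g\|_{L^1}>\varepsilon\}=O(K^{1-\omega+\varepsilon}).$$

*Proof:* Apply Proposition 3 along $K=2^j$, with a finite constant sufficiently close to $c$ from below. The Borel–Cantelli lemma and the monotonicity of $N_K$ give $N_K=O(K^{1-\omega_c+\varepsilon})$ w.p.1, for all fixed $\delta,\gamma,\varepsilon>0$.

(a) Let $\delta=\varepsilon/4$ and $v=|\{H\ge H^*-\delta\}|>0$. Choose $\gamma\le\min\{v,(1-\lambda)\varepsilon\}/2$. At a reliable iteration, $S_{k-1}\ge H^*-2\delta$ on a set of volume at least $v/2$. On the other hand, $S_{k-1}<H^*-3\delta$ on $A_k\cap\{H<H^*-\varepsilon\}$. Therefore

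$$\hat g_k(\{H<H^*-\varepsilon\})\le\frac{\gamma}{1-\lambda}+\frac2v\,e^{-\delta/t_k},$$

which is at most $\varepsilon$ for large $k$.

(b) Fix $\varepsilon'>0$. By uniqueness and continuity, we can choose $\varepsilon<\kappa-1+\omega_c$ so small that $E_{\hat g_k}[\Gamma(X)]$ is within $\varepsilon'$ of $\Gamma(x^*)$ for all $k$ outside the set $\mathcal I$ counted in (16). By (16), $\sum_{k\in\mathcal I}\alpha_k<\infty$ w.p.1. For $n\ge m$, the recursion gives

$$|\eta_{n+1}-\Gamma(x^*)|\le|\eta_m-\Gamma(x^*)|\prod_{k=m}^n(1-\alpha_k)+\varepsilon'+2\sup|\Gamma|\sum_{k\in\mathcal I,\,k\ge m}\alpha_k .$$

Let $n\to\infty$, then $m\to\infty$, and then $\varepsilon'\to0$.

(c) Here $c=\infty$ and $\omega_c=\omega$. At a reliable iteration, $\hat g_k$ and $g$ give $\mathscr X\setminus A_k$ mass at most $\gamma/(1-\lambda)$ and $\gamma e^{D/t}$, respectively. Their conditional densities on $A_k$ are within a factor $e^{2\delta/t}$ of each other. Hence

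$$\|\hat g_k-g\|_{L^1}\le\frac{2\gamma}{1-\lambda}+2\gamma e^{D/t}+e^{2\delta/t}-1,$$

which is at most $\varepsilon$ for small $\delta$ and $\gamma$. ■

The common hypothesis of Theorem 2 holds for every Lipschitz $H$ if $t_k\ln k\to\infty$. If $\lambda>0$, it also holds for every Lipschitz $H$ under the schedule $t_k=1/\ln(k+1)$ used in [22].

## V. NECESSITY OF SLOW COOLING

We now show that faster cooling fails, even for infinitely differentiable objectives.

*Theorem 3:* Let A2 hold and let $\lambda=0$. Suppose that $\sum_ke^{-\Delta/t_k}<\infty$, and let $\Delta'>\Delta$. There is $H\in C^\infty(\mathscr X)$ with oscillation at most $\Delta'$ such that $\sup_kH(x_k)<H^*$ with positive probability.

*Proof:* Put $\varepsilon=(\Delta'-\Delta)/6$ and $F(x)=(\Delta+5\varepsilon)x^{(1)}$. By the Hölder embedding, there is a partition of $\mathscr X$ into $n$ equal cubes with the following property. Any function of norm at most $\|F\|$ that has a zero in each cube is bounded by $\varepsilon$.

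Choose a ball $B\subset\{F<\varepsilon\}$ that avoids $\Lambda_0$ and has less than half the volume of one cube. Obtain $H$ by adding to $F$ a nonnegative smooth bump supported in $B$, scaled so that $H^*=\Delta'$. Outside $B$, we have $H\le\Delta'-\varepsilon$.

Until $B$ is sampled, $S_k$ is an orthogonal projection of $F$. Thus $\|S_k\|$ and $\|F-S_k\|$ are at most $\|F\|$, and $p_k\ge c_k$ for deterministic constants $c_k>0$. With positive probability, the first $n$ samples visit all $n$ cubes and avoid $B$.

From then on, as long as $B$ is avoided, $|S_{k-1}-F|\le\varepsilon$. The surrogate is then below $2\varepsilon$ on $B$ and above $\Delta+3\varepsilon$ on the fixed set $\{F>\Delta+4\varepsilon\}$. Therefore

$$p_k(B)\le\min\{1-c_k/2,\ Ce^{-\Delta/t_k}\}.$$

These deterministic bounds are less than one and summable. Hence $B$ is never sampled, with positive probability. ■

Combining Theorems 1 and 3 gives the characterization announced in Section I.

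*Corollary 1:* Let $d\ge2$, let A2 and A3 hold, and let $\lambda=0$. The following are equivalent.

1. $\sum_ke^{-\Delta/t_k}=\infty$ for every $\Delta>0$.
2. $\limsup_kt_k\ln k=\infty$.
3. For every Lipschitz $H$, the samples are dense in $\mathscr X$ w.p.1.
4. For every Lipschitz $H$, $\max_{i\le k}H(x_i)\to H^*$ w.p.1.

*Proof:* If $t_k\ln k\le C$ for all large $k$, the series converges for $\Delta=2C$. Thus 1 implies 2. Theorem 1 shows that 2 implies 3, and 3 implies 4 by continuity. Theorem 3 shows that 4 implies 1. ■

For the schedule $t_k=c/\ln(k+1)$, the algorithm succeeds on every Lipschitz objective with oscillation below $\omega c$. For every $\Delta'>c$, it fails on some smooth objective with oscillation at most $\Delta'$. For the cubic RBF, the ratio of these two thresholds is $1/\omega=d+O(1)$.

## VI. CONCLUSIONS

We have determined which nonincreasing cooling schedules make Boltzmann sampling from a kernel interpolant globally convergent for all Lipschitz objectives, on boxes in dimension $d\ge2$ and for smoothness $\nu\le3/2$. The proof needs no uniform bound on the surrogate. Its own samples detect its errors, and the energy available for those errors is limited.

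Several questions remain. We have not determined the exact critical constant for a given oscillation. The argument does not cover $\nu>3/2$, and the step sizes in Theorem 2(b) form a narrower range than those allowed in [22]. It also remains open whether the exponential family sampler of EARS converges with cubic surrogates, since that sampler need not satisfy (8).
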